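# Computing an Exact Nash Equilibrium Beyond Caterpillars: Two-Action Polymatrix Games on Once-Subdivided Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient algorithms for exact mixed-strategy Nash equilibria (MSNE) on trees are known only for a few narrow shapes. We give a polynomial-time algorithm that finds one exact MSNE of a two-action polymatrix game on any tree whose nodes of degree three or more lie at even distances from one another. Every tree takes this form when each edge is subdivided once. The algorithm extends to a class containing both these trees and all caterpillars. For two-action graphical games with arbitrary payoff tables, we find one MSNE on any tree in time $2^{O(k)}$ times a polynomial, where $k$ counts the nodes at distance two or more from a chosen path. With $N$ players, this takes $O(N^2)$ arithmetic operations on caterpillars and $O(N\log^2N)$ on paths. No genericity is assumed. We also show that TreeNash takes exponential time on some generic caterpillars, contrary to Theorems 7 and 8 of Lucca et al. [2026].

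## 1 INTRODUCTION

Kearns et al. [2001] introduced graphical games together with TreeNash, a dynamic program that represents all equilibria of a two-action game on a tree. Its exact version takes exponential time. Littman et al. [2001] proposed keeping a single curve from each message. Elkind et al. [2006] used such curves to find an MSNE on a path in quadratic time, proved that the curves can be exponentially long at pathwidth two, and left caterpillars open.

With more actions, the problem is hard: twenty-action polymatrix games on caterpillars are PPAD-complete [Deligkas et al., 2020]. Approximate equilibria of tree polymatrix games with boundedly many actions admit an FPTAS [Ortiz and Irfan, 2017], but this does not give exact ones in polynomial time.

The closest work is that of Lucca et al. [2026]. For generic two-action caterpillars with $n$ spine nodes and at most $s$ spokes each, they state that TreeNash takes $O(n^3s^2)$ time on polymatrix games and $O(n^22^s+n^3s^2)$ time on graphical games. They suggest that slightly more general trees may be intractable.

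We show that these two bounds fail because the messages can be exponentially large (Theorem 1). We then compute *one* exact MSNE without building all the messages. All our results concern two-action games.

| Structure | Payoffs | Earlier bound | This paper |
|---|---|---|---|
| Caterpillar | graphical | $O(n^22^s+n^3s^2)$, stated for generic games | $O(ns\log s+n^2\log^2s)$ for $s\ge2$ (Theorem 2) |
| Path | graphical | $O(n^2)$ | $O(n\log^2n)$ (Theorem 3) |
| Tree with $k$ nodes at distance $\ge2$ from a path | graphical | exponential in the number of players | $2^{O(k)}\,\mathrm{poly}$ (Theorem 4) |
| Once-subdivided tree | polymatrix | exponential | polynomial (Theorem 5) |

Theorem 5 is our main result. To our knowledge, it is the first polynomial-time exact algorithm for a class of trees that is closed under taking subtrees and has unbounded pathwidth.

Several ingredients have precedents. Our search along a path combines shooting with parametric search [Megiddo, 1983]. Adsul et al. [2021] bisect along a curve of equilibria in rank-one games. Section 6 adapts mountain climbing [Goodman et al., 1989], the merging of nearby partial sums [Ibarra and Kim, 1975], and persistent data structures [Driscoll et al., 1989].

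## 2 PRELIMINARIES

**Definition 1 (Graphical and Polymatrix Games).** The $N$ players are the nodes of a graph. Each has actions $\{0,1\}$ and a rational payoff table indexed by its own and its neighbors' actions. A mixed strategy is the probability $p_i$ of action 1. The *gain* $\Delta_i$ is the expected payoff of action 1 minus that of action 0. It is affine in each neighbor's strategy separately. In a *polymatrix* game, payoffs are sums of $2\times2$ tables on the edges, so $\Delta_i$ is jointly affine.

**Definition 2 (MSNE).** Player $i$ *best responds* if $p_i>0$ implies $\Delta_i\ge0$ and $p_i<1$ implies $\Delta_i\le0$. In an MSNE, every player best responds.

A *spine* is a chosen path $V_1,\dots,V_n$ in a tree. The *branches* of $V_j$ are the subtrees hanging off the spine at $V_j$. In a *caterpillar*, every branch is a single node, called a *spoke*.

A rooted tree is *even* if every node at odd depth has at most one child. Any tree whose nodes of degree at least three are at pairwise even distances can be rooted in this way.

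Operation counts assume random access to payoffs and count arithmetic operations and comparisons. All numbers will have polynomial bit length.

### THE TREENASH FRAMEWORK

In a rooted tree, the *message* $B_V$ of a node $V$ is a set of pairs $(w,v)$. A pair belongs to it if, when $V$ plays $v$ and its parent plays $w$, the descendants of $V$ have strategies under which they and $V$ best respond. TreeNash computes each message explicitly as a union of axis-parallel rectangles, which may be segments.

## 3 REVISITING TREENASH ON CATERPILLARS

Lucca et al. [2026] root a caterpillar at an end of its spine. They call the game generic if no player receives two messages with a common indifference point. The following game imitates the baker's map.

**Theorem 1.** *For every $m\ge2$, there is a generic polymatrix caterpillar game with $2m$ spine nodes, one spoke each, and $O(m)$-bit payoffs, in which some message needs $2^{m-1}$ segments.*

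*Proof.* Give spoke $U_j$ the gain $v_j-\theta_j$, where $\theta_j=1/2+2^{-j-3}$. Put $v_0=v_{2m+1}=0$ and

$$\Delta_{V_j}=\begin{cases}5v_{j+1}-v_{j-1}-2u_j-1,&j\text{ odd},\\5v_{j-1}-v_{j+1}-2u_j-1,&j\text{ even}.\end{cases}$$

The maps $\phi_b(z)=(z+1+2b)/5$, for $b=0,1$, send $[0,1]$ onto $[1/5,2/5]$ and $[3/5,4/5]$. Fix $q<m$, bits $b_1,\dots,b_q$, and any $v_{2q+1}\in[0,1]$. For $i\le q$, set

$$u_{2i-1}=u_{2i}=b_i,\qquad v_{2i}=\phi_{b_i}(v_{2i-2}),\qquad v_{2i-1}=\phi_{b_i}(v_{2i+1}).$$

The first $2q$ spine players are indifferent, and their spokes best respond. The value $v_{2q}$ determines the bits and does not depend on $v_{2q+1}$. Hence $B_{V_{2q}}$ contains $2^q$ distinct parallel segments of full width.

Let $G_j=2^{-j-3}\mathbb Z[1/5]$. We claim that $B_{V_j}$ lies on finitely many axis-parallel lines with coordinates in $G_j$. If $v_j\notin\{0,1,\theta_j\}$, then $u_j\in\{0,1\}$ and $\Delta_{V_j}=0$. By induction, $v_j$ or $v_{j-1}$ lies in a finite subset of $G_{j-1}$, and in the second case so does $v_{j+1}$. This proves the claim.

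So no message contains a rectangle of positive area. Since $\theta_j\notin G_{j-1}$, the game is generic. Take $q=m-1$. □

The error in Lucca et al. [2026] is in their Lemma 11. It allows a vertical line to cross at most $2j+1$ segments of the $j$-th message, whereas our tenth message has at least 32 crossings.

## 4 SEARCHING ALONG A SPINE

We color the unit square of each spine edge and carry forward a single segment whose ends have different colors.

Call $(u,v,w)\in[0,1]^3$ *stable* at $V_j$ if, when $V_{j-1},V_j,V_{j+1}$ play $u,v,w$, the players in the branches of $V_j$ have strategies under which they and $V_j$ best respond. The strategies $v_0$ and $v_{n+1}$ are dummy variables. Spine strategies that are stable at every $V_j$ extend to an MSNE.

**Definition 3 (Schedule).** A *schedule* for $V_j$ consists of thresholds $0=\theta_1\le\dots\le\theta_r=1$ and lists $F_0,\dots,F_r$ of odd length. The entries are functions $f(u,w)$, affine in each variable, such that:

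- **(S1)** All entries of $F_0$ equal $1$, and all entries of $F_r$ equal $-1$.
- **(S2)** If $0<i<r$, $f\in F_i$, and $f(u,w)=0$, then $(u,v,w)$ is stable for all $v\in[\theta_i,\theta_{i+1}]$.
- **(S3)** For $1\le i\le r$, the entries of $F_{i-1}$ and $F_i$ together are divided into pairs. If $f,f'$ are paired and $f(u,w)f'(u,w)\le0$, then $(u,\theta_i,w)$ is stable.

Section 5 constructs schedules. For now we assume they are given.

### 4.1 THE COLORING

Suppose an affine function $h$ does not take both strict signs on an interval $J$. Its *weak sign* $\varepsilon_J(h)$ is $1$ if $h\ge0$ on $J$, and $-1$ otherwise.

A *marking* is any map $g:[0,1]\to\{\pm1\}$ with $g(0)=1$ and $g(1)=-1$. Define

$$\langle h,g\rangle=\begin{cases}\operatorname{sgn}(h(1))\,g(w^*),&\text{if }h(0)h(1)<0\text{ and }h(w^*)=0,\\ \varepsilon_{[0,1]}(h),&\text{if }h(0)h(1)\ge0.\end{cases}$$

**Lemma 1.** *(a) If $\langle h,g\rangle\ne\langle h,g'\rangle$, then $h$ has a root $w^*\in(0,1)$ with $g(w^*)\ne g'(w^*)$.*

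*(b) If $\langle h,g\rangle\ne\langle h',g\rangle$, then with at most two evaluations of $g$ we can find an interval on which $hh'\le0$ and at whose ends $g$ differs.*

*Proof.* Part (a) follows from the definition. For (b), cut $[0,1]$ where $h$ or $h'$ changes sign. Let $\mathcal J$ consist of the resulting intervals at whose ends $g$ differs. Its size is odd. We claim that

$$\langle h,g\rangle=\prod_{J\in\mathcal J}\varepsilon_J(h).$$

This is clear if $h$ does not change sign. Otherwise, let $m$ members of $\mathcal J$ lie to the left of its root. Both sides then equal $(-1)^m\operatorname{sgn}h(1)$. The same identity holds for $h'$, so $h$ and $h'$ have opposite weak signs on some $J\in\mathcal J$. □

Let $\chi_{n+1}(v,w)$ be $-1$ if $w=1$, and $1$ otherwise. For $j=n,\dots,1$, use the schedule of $V_j$ to define

$$\Psi_j(u,v,i)=\prod_{f\in F_i}\big\langle f(u,\cdot),\chi_{j+1}(v,\cdot)\big\rangle,\qquad \chi_j(u,v)=\Psi_j(u,v,\iota(v)).$$

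Here $\iota(0)=0$, $\iota(1)=r$, and otherwise $\theta_{\iota(v)}\le v<\theta_{\iota(v)+1}$. By (S1), every $\chi_j(u,\cdot)$ is a marking. A segment is *$j$-bichromatic* if it is axis-parallel and $\chi_j$ differs at its ends.

### 4.2 FROM ONE SEGMENT TO THE NEXT

**Lemma 2.** *From a $j$-bichromatic segment $I_j$, we can find a $(j+1)$-bichromatic segment $I_{j+1}$ with the following property. For every $(v,w)\in I_{j+1}$, there is a $u$ such that $(u,v)\in I_j$ and $(u,v,w)$ is stable at $V_j$.*

*Proof.* **Case 1.** $I_j=[u,u']\times\{v\}$.

Here $0<v<1$. For some $f\in F_{\iota(v)}$, Lemma 1(b) applies to $f(u,\cdot)$, $f(u',\cdot)$, and $\chi_{j+1}(v,\cdot)$. Let $J$ be the interval it gives, and put $I_{j+1}=\{v\}\times J$. For $w\in J$, the function $f(\cdot,w)$ has a root in $[u,u']$, so (S2) applies.

**Case 2.** $I_j=\{u\}\times[v,v']$.

Put $a=\iota(v)$ and $b=\iota(v')$, and consider the sequence

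$$(v,a),\ (\theta_{a+1},a),\ (\theta_{a+1},a+1),\ \dots,\ (\theta_b,b),\ (v',b).$$

If $a=b$, it has only its first and last terms. Binary search finds consecutive terms at which $\Psi_j(u,\cdot,\cdot)$ differs.

If these are $(z,i)$ and $(z',i)$, then $0<i<r$, and Lemma 1(a) applies to $f(u,\cdot)$ for some $f\in F_i$. Take $I_{j+1}=[z,z']\times\{w^*\}$ and use (S2).

If they are $(\theta_i,i-1)$ and $(\theta_i,i)$, then Lemma 1(b) applies to some pair from (S3). Take $I_{j+1}=\{\theta_i\}\times J$ and use (S3). □

**Lemma 3.** *Suppose the schedule of $V_j$ has $r_j$ thresholds and lists of length at most $\lambda_j$. Put $H=\sum_j\log_2r_j$ and $\Lambda=\prod_j\lambda_j$. Spine strategies that are stable at every node can be found in $O(\Lambda H^2)$ operations.*

*Proof.* Start from $I_1=\{0\}\times[0,1]$ and apply Lemma 2 repeatedly. Choose an endpoint of $I_{n+1}$ and work backward, solving at most one affine equation per node.

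Evaluating $\chi_j$ takes one search among the thresholds and at most $\lambda_j$ evaluations of $\chi_{j+1}$. Thus one value of $\Psi_j$ costs $O(\Lambda H)$. Step $j$ costs $O(\log r_j)$ times this amount.

Each coordinate arises from a threshold through $O(n)$ fractional-linear maps whose coefficients come from the schedules. Bit lengths add under these maps, so they stay polynomial. □

## 5 GRAPHICAL GAMES ON CATERPILLARS AND NEARBY TREES

We orient each branch toward the spine. Schedules also make sense for a node off the spine: its branches are its child subtrees, $w$ is its parent's strategy, and $u$ is unused.

**Definition 4 (Parity Policy).** A *parity policy* for a node $S$ off the spine divides $[0,1]$ into closed intervals at finitely many interior *breakpoints*. Each interval $J$ has a set $X_J$ of odd size with $J\times X_J\subseteq B_S$. Where $J$ and $J'$ meet at $\tau$, the entries of $X_J$ and $X_{J'}$ together are divided into pairs $s\le s'$ with $\{\tau\}\times[s,s']\subseteq B_S$.

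A leaf has a parity policy with at most one breakpoint, in which each set is a single pure action.

**Lemma 4.** *Parity policies for the children of a node $V$ give a schedule for $V$.*

*Proof.* Sort their breakpoints as $\theta_2,\dots,\theta_{r-1}$, breaking ties arbitrarily. After $\theta_i$ has been processed, for $0<i<r$, each child has a current set. Let $F_i$ list the functions obtained from $\Delta_V$ by fixing one value from each current set. This gives (S2).

At a child's breakpoint, pair two tuples if that child's values are paired and all other values agree. If $ff'\le0$, some value between the two makes $V$ indifferent, as (S3) requires.

Finally, pair each entry of $F_1$ with a copy of $1$, and each entry of $F_{r-1}$ with a copy of $-1$. Then (S3) is the best response condition at $v=0$ and at $v=1$. □

### 5.1 CATERPILLARS

**Theorem 2.** *One exact MSNE of a two-action graphical or polymatrix caterpillar game can be found in $O(N^2)$ operations. With $n$ spine nodes and at most $s\ge2$ spokes each, $O(ns\log s+n^2\log^2s)$ operations suffice.*

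*Proof.* Let $V_j$ have $s_j$ spokes. Lemma 4 gives $\lambda_j=1$ and $r_j\le s_j+2$, so $H\le N$. After sorting, each listed function takes eight table lookups, or one update in a polymatrix game. Apply Lemma 3. The spokes then play the recorded pure actions, except that at most one per spine node is set by an affine equation. □

### 5.2 PATHS

**Theorem 3.** *One exact MSNE of a two-action graphical game on an $n$-node path can be found in $O(n\log^2n)$ operations.*

*Proof.* Each application of Lemma 2 needs $O(1)$ colors. It therefore suffices to evaluate $\chi_j(u,v)$, for $0<v<1$, in $O(\log^2n)$ operations after $O(n\log^2n)$ preprocessing.

Write $\Delta_i(z,w)=\alpha_i(z)+\beta_i(z)w$, and put $z_{j-1}=u$ and $z_j=v$. Call step $i$ *regular* if $\Delta_i(z_{i-1},0)\Delta_i(z_{i-1},1)<0$. In that case, let $z_{i+1}\in(0,1)$ be the root. Step $n$ is never regular. If $t$ is the first irregular step, then

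$$\chi_j(u,v)=\varepsilon_{[0,1]}\big(\Delta_t(z_{t-1},\cdot)\big)\prod_{j\le i<t}\operatorname{sgn}\beta_i(z_{i-1}).$$

The odd steps and the even steps form two independent chains. Let $A_i$ be the matrix that sends $(z,1)$ to $(-\alpha_i(z),\beta_i(z))$. Along regular steps of one chain, the matrix product sends $(z,1)$ to $(\prod\beta_i)(z',1)$. This gives both the final value $z'$ and the required sign.

For each dyadic block of each chain, store its matrix product and the set of inputs for which all its steps are regular. The regularity test is a homogeneous quadratic in $(z,1)$, so nonzero scaling does not affect it. Using the prefix products within a block of $b$ steps, we can therefore describe this set by the signs of $2b$ affine functions of the input. Sorting their roots and sweeping takes $O(b\log b)$ operations, or $O(n\log^2n)$ over all blocks.

To answer a query, scan the $O(\log n)$ blocks covering the rest of each chain, and descend into the first block that fails. Each test is a binary search. This finds $t$, after which $O(\log n)$ stored products give the color. □

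### 5.3 ARBITRARY BRANCHES

**Lemma 5.** *A schedule for a node $S$ off the spine gives a parity policy for $S$. Its values are thresholds of the schedule, and it has at most one breakpoint per distinct nonconstant listed function.*

*Proof.* Let $C\subseteq B_S$ be the set of points that (S2) or (S3) declares stable. Cut $[0,1]$ wherever a listed function changes sign. On each resulting interval $J$, put $\sigma_i^J=\prod_{f\in F_i}\varepsilon_J(f)$.

Since $\sigma_0^J=1$ and $\sigma_r^J=-1$, an odd number of indices satisfy $\sigma_{i-1}^J\ne\sigma_i^J$. For each of them, (S3) gives $J\times\{\theta_i\}\subseteq C$. Let $X_J$ consist of the values that occur an odd number of times among these $\theta_i$.

Suppose $J$ and $J'$ meet at $\tau$. If $\sigma_i^J\ne\sigma_i^{J'}$, some $f\in F_i$ vanishes at $\tau$, so $\{\tau\}\times[\theta_i,\theta_{i+1}]\subseteq C$. Modulo two, $X_J+X_{J'}$ is the sum of the endpoints of these intervals. Each component of $\{s:(\tau,s)\in C\}$ therefore contains an even number of entries of the two sets. Pair consecutive entries in sorted order. □

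**Theorem 4.** *Suppose a tree has $k$ nodes at distance at least two from a spine. One exact MSNE of any two-action graphical or polymatrix game on it can be found in time $2^{O(k)}$ times a polynomial in the input length.*

*Proof.* Apply Lemmas 4 and 5 from the leaves upward. We claim that a node whose subtree has $m$ nodes gets a policy with at most $2^m$ distinct values and $2^{m-1}$ breakpoints. This holds for a leaf. If the children's subtrees have sizes $m_c$, then by induction there are at most $\prod_c2^{m_c}=2^{m-1}$ tuples of values and at most $2+\sum_c2^{m_c-1}\le2^m$ thresholds.

A branch with $m\ge2$ nodes contributes $m-1$ to $k$, and a factor of at most $4^{m-1}$ to $\Lambda$. A spoke contributes the factor 1. Hence $\Lambda\le4^k$ and $r_j\le N2^k+2$, and Lemma 3 applies.

The policies lie in the sets $C$ of Lemma 5. We can thus recover the branch strategies from the top down, scanning one schedule and solving at most one affine equation per node.

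The bit length of a breakpoint is at most the total length of one value from each child, plus a term linear in the length of the node's payoffs. It is therefore polynomial. Further recovery steps apply fractional-linear maps, under which lengths add. □

## 6 POLYMATRIX GAMES ON EVEN TREES

Now let the game be polymatrix, and let $V_1$ with its branches form an even tree rooted at $V_1$. We call this tree the *head*. The case $n=1$ is that of an arbitrary even tree.

We first choose coordinates in which one axis has few relevant values. We then store exponentially long walks in compressed form. Finally, we show how to keep such a walk within a player's strategy range.

### 6.1 POTENTIALS AND FLOWS

Give every leaf of the head at odd depth a dummy child that affects nobody. The head now has *node players* at even depths and *link players* at odd depths, and each link player has exactly one child.

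We may assume that every gain has a nonzero coefficient on every neighbor. To arrange this, replace zero coefficients by $\epsilon$. An MSNE of the modified game specifies who plays 0, who plays 1, and who is indifferent. For the original game, this pattern defines a linear system that is violated by at most $N\epsilon$. The least possible violation is the optimum of a linear program, so it is either zero or at least $2^{-\mathrm{poly}}$ [Schrijver, 1986]. For a suitable $\epsilon$ of polynomial length it is zero, and linear programming then gives an exact MSNE of the original game.

Consider a node player $V$ with grandchildren $V^1,\dots,V^d$. If $V$ is not the root, let $W$ be its parent and $Z$ its grandparent. We replace the strategy of $V$ by an invertible affine image, its *potential* $x_V\in[\underline x_V,\overline x_V]$. We replace the strategy of $W$ by a nonzero multiple, the *flow* $y_V\in[\underline y_V,\overline y_V]$. At the root, $x_{V_1}=v_1$ and $y_{V_1}=-\beta v_2$, where $\beta$ is the coefficient of $v_2$ in $\Delta_{V_1}$, or zero if $n=1$.

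Working downward, we choose these maps so that $\Delta_W$ is a nonzero multiple of $x_Z-x_V$, and $\Delta_V$ is a nonzero multiple of

$$e_V=y_V-c_V-\sum_iy_{V^i}$$

for a constant $c_V$. The equilibrium conditions become the following.

- **Node condition.** $e_V=0$, except that at an end of the range of $x_V$, it may have a prescribed sign. The two ends prescribe opposite signs.
- **Link condition.** $x_Z-x_V=0$, except that at an end of the range of $y_V$, it may have a prescribed sign. The two ends prescribe opposite signs.

All data have polynomial length. After a common scaling, $\beta$, the constants $c_V$, and the flow bounds are integers. Choose the least $R\ge1$ for which $2^{R-1}$ exceeds the sum of their absolute values. Let $\xi_0<\dots<\xi_K$ be all the potential bounds, so $K=O(N)$.

Let $S_V$ be the set of pairs $(x_V,y_V)$ that can be completed to satisfy the node condition at $V$ and all conditions below it. Here the bounds on $y_V$ are ignored. Let $M_V$ be the set of pairs $(x_Z,y_V)$ that can be completed to satisfy those bounds and the link condition as well. Two facts follow directly.

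1. If $(x,y_i)\in M_{V^i}$ for all $i$, and $x\in[\underline x_V,\overline x_V]$, then $(x,c_V+\sum_iy_i)\in S_V$.
2. The part of $S_V$ in the strip $\underline y_V\le y\le\overline y_V$ belongs to $M_V$.

### 6.2 COMPRESSED WALKS

A *corner* has a potential $\xi_i$, an integer height $y$, and *estimates* $h_0,\dots,h_R$ of that height. Corners are joined by horizontal segments between consecutive potentials and by vertical segments, called *posts*. A post may have length zero.

**Definition 5 (Soundness).** A family of such segments is *$E$-sound in a set $S$* if the segments lie in $S$ and:

- **(a)** Each post has a *rank* $t\in\{0,\dots,R\}$ and a *host*. The host is a vertical segment in $S$ that contains the post, has integer ends, and has length at least $2^t$.
- **(b)** Every corner satisfies $|h_t-y|\le E2^t$ for all $t$.
- **(c)** The estimate $h_t$ agrees at the ends of every horizontal segment and of every post of rank below $t$.

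We always trim the host of a rank-$t$ post so that it extends at most $2^t$ beyond either end of the post. Each segment and host is stored with a completion for one of its points and a list of the variables that move along with it. Our constructions preserve this information, so any of its points can be completed at once.

Assign two *levels*, $2i$ and $2i+1$, to the potential $\xi_i$. A *move* joins adjacent levels. It is either a horizontal segment or, between levels $2i$ and $2i+1$, a possibly empty sequence of posts.

To *sum* moves of $V^1,\dots,V^d$ between the same levels, add their heights, add their estimates, and add $c_V$ to each total. Their posts are performed one after another, each keeping its rank and its translated host.

**Definition 6 (Bundles and Tracks).** Let $l<r$ be levels.

- A *bundle* of $V$ over $[l,r]$ is a tuple of tracks of $V^1,\dots,V^d$ over $[l,r]$. Its ends are the sums of their ends. Its moves are *all* sums of one move from each track. For $d=0$, it runs at height $c_V$ with exact estimates.
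- A *track* of $V$ over $[l,r]$ is a sequence of *items* leading from level $l$ to level $r$. Each item is a bundle of $V$ or an explicit move with at most one post, and is traversed upward or downward. Consecutive items share a corner and a level, called a *joint*. All joints lie in $[l,r]$. The track's moves are those of its items.

When a bundle serves as an item, each estimate $h_t$ is passed through a fixed function $g_{V,t}$, specified in Lemma 7. Bundles and tracks are shared through pointers. Each stores its ends and the set of ranks occurring in it.

Induction on Definition 6 gives the following fact.

> **(†)** If a bundle or track has no post of rank at least $t$, then $h_t$ is constant over all its corners. If it has no posts, its height is constant.

We can shorten a bundle or track over $[l,r]$ to a *prefix* over $[l,p]$, for $l<p\le r$. For a bundle, take the prefix of each track. For a track, stop at the first item that reaches level $p$, and take its prefix if it is a bundle. This keeps the bottom end, adds no moves, and creates at most one new track per node player. Suffixes are symmetric.

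**Lemma 6.** *Suppose all tracks have at most $\ell\ge2$ items. Every bundle is the root of a tree of bundles, of depth $D=O(N^2\log\ell)$, with these properties.*

1. *Each leaf is a single move.*
2. *Each other bundle has at most three children. Traversed in order, upward or downward, they join its two ends.*
3. *Every move of a child is a move of its parent, and every rank occurring in the parent occurs in some child.*

*The children can be computed in time polynomial in $\ell$ and the input length, without lengthening any track.*

*Proof.* Let $X$ be a bundle over $[l,r]$. Its *base* contains its tracks. Whenever a base track begins with a bundle, the tracks of that bundle also belong to the base. Thus the base has at most one track per node player, and every base track starts at level $l$. A *return* is a joint of a base track at level $l$. Fix an order of the node players in which ancestors come first.

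**Case 1.** *There is a return.*

Take the first player whose base track $T$ has a return, and take its median return. Choose a highest joint before this return, at level $p$. Cut $T$ at these two joints and reverse the middle part. We get tracks $T'$ and $T''$ over $[l,p]$ with a common top, and a track $T'''$ that starts at the bottom of $T''$.

Replace the bundle $(T,T_2,\dots)$ containing $T$ by

$$X'=(T',\widehat T_2,\dots),\qquad X''=(T'',\widehat T_2,\dots),\qquad X'''=(T''',T_2,\dots),$$

where hats denote prefixes over $[l,p]$. Going up $X'$, down $X''$, and up $X'''$ joins the original ends.

If that bundle begins a higher base track, split the higher track into $(X')$, $(X'')$, and $(X''',\text{remaining items})$. These have the same form as $T',T'',T'''$, so we can repeat until $X$ itself is split.

In each child, the chosen player has at most half as many returns as before. Earlier players still have none, because taking a prefix creates no returns. Hence Case 1 occurs $O(N\log\ell)$ times in succession.

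**Case 2.** *There is no return.*

If $r=l+1$, every base track has one item, so $X$ is a single move. Otherwise, the first child is the prefix over $[l,l+1]$, which is a single move.

The second child is formed as follows. In each track, delete the first item if it ends at level $l+1$. If it ends higher, it is a bundle, and we shorten it recursively in the same way. With no returns, the result is a bundle over $[l+1,r]$.

There are $O(N)$ levels, which gives the depth bound. In both cases, every explicit move within $X$ survives in some child and none is added, which gives property 3. Each split creates $O(N)$ tracks. □

The leaves spell out a walk $\gamma(X)$. Root-to-leaf words number its positions in order, using polynomially many bits, so we can bisect it. By property 3, the stored rank sets let us find the next post of a given rank in polynomial time. A move has $O(N)$ posts, so any contiguous part of $\gamma(X)$ consists of $O(D)$ bundles and $O(N)$ leftover posts.

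### 6.3 CUTTING A WALK TO A STRIP

Suppose each $V^i$ has a track over all levels that is $E_i$-sound in $M_{V^i}$, and let $E=\sum_iE_i=O(N)$. Bundle these tracks. Take a prefix and a suffix to obtain a bundle $X$ running from $\underline x_V$ to $\overline x_V$. It is $E$-sound in $S_V$.

At each end of $\gamma(X)$, add a post of length $2^R$ in the direction that the node condition allows. It has rank $R$, is its own host, and has exact estimates at its far end. Orient the resulting walk $\gamma_V$ so that it starts below $-2^{R-1}$ and ends above $2^{R-1}$.

This walk may cross a flow bound exponentially often. We shortcut it, one rank at a time, until every remaining crossing is listed explicitly.

**Lemma 7.** *If $V$ is not the root, we can compute a track of $V$ over all levels that is $(E+2)$-sound in $M_V$ and has $O(RN^4\log\ell)$ items. The time is polynomial in $\ell$ and the input length.*

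*Proof.* We maintain a *route* with the same ends as $\gamma_V$. It consists of explicit posts and *pieces*, which are contiguous parts of $\gamma(X)$. Initially the route is $\gamma_V$, with one piece. Put $\mu_t=(E+1)2^t$.

**Step 1: Expose the crossings.** We run the following procedure for $c=\underline y_V$ and then for $c=\overline y_V$. Declare all pieces *active*, and perform stages $t=R,\dots,0$. At the start of stage $t$, every active piece has no post of rank above $t$, and its corners satisfy

$$|h_{t'}-c|\le\mu_{t'}\qquad\text{for all }t'>t.\tag{1}$$

*Mark* the rank-$t$ posts in active pieces. For each marked post, its *anchor* is the lowest point of its host that is within $2^t$ of the post's start and has height divisible by $2^t$. Such a point exists because the host has length at least $2^t$.

For $t<R$, (1) and soundness put every anchor within $O((E+1)2^t)$ of height $c$. For $t=R$, all heights are $O(2^R)$. There are therefore only $O(N^2)$ possible anchors, however many posts are marked.

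If some post is marked, treat the end of the route as a last marked post with an anchor of its own. Let $\mathcal A$ initially contain the anchor of the first marked post. Color each position of the route by whether the next marked post has its anchor in $\mathcal A$. Bisection finds consecutive marked posts such that the first has its anchor in $\mathcal A$ and the second does not. Record the stretch between them and add the new anchor to $\mathcal A$. After $O(N^2)$ rounds, the end of the route is reached.

Tracing back gives a sequence of disjoint stretches that leads to the end, and we precede it by the stretch before the first marked post. Each stretch stops at a post having the same anchor as the post from which the next stretch starts. Join the two stretches through this anchor by two explicit rank-$t$ posts, one in each host. The new route lies in $S_V$ and contains no marked post.

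At each anchor, copy $h_{t'}$ from the preceding corner for $t'>t$, and use exact estimates for $t'\le t$. The errors are at most $\mu_{t'}$. Condition (c) may fail on the second joining post, and Step 2 repairs this.

What remains of each active piece now has constant $h_t$. *Retire* it if $|h_t-c|>\mu_t$. All corners of a retired piece lie more than $2^t$ from height $c$, on one side, so none of its hosts meets $y=c$. The other pieces satisfy the invariant for the next stage. After stage 0, active pieces have no posts.

Each stage adds $O(N^2)$ elements to the route. After both runs, the route has $O(RN^2)$ elements, and every post whose host meets a boundary of the strip is explicit.

**Step 2: Cut the route and repair the estimates.** Let $P$ be the first post whose host meets the upper boundary. Let $Q$ be the last post, no later than $P$, whose host meets the lower boundary. Both exist because the route starts below the strip and ends above it.

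If $P\ne Q$, keep the part strictly between them. This part and all its hosts lie inside the strip. If $P=Q$, keep only the point of their host on the lower boundary, with exact estimates.

Let $g_{V,t}$ send a number to the nearest point of $[\underline y_V+\mu_t,\ \overline y_V-\mu_t]$. If this interval is empty, let $g_{V,t}$ always return the middle height of the strip. Apply it to every $h_t$.

For heights in the strip, errors remain at most $\mu_t$. All values within $\mu_t$ of the same boundary have the same image. By (1), condition (c) now holds on the joining posts.

Extend the kept part to the two boundaries along the hosts of $Q$ and $P$. A new post of length $\delta\ge1$ is its own host and has rank $\lfloor\log_2\delta\rfloor$. At its new end, copy the estimates with index above this rank and make the others exact. Since $\delta<2^t$ for each copied index $t$, the errors are at most $(E+2)2^t$.

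By the link condition, the two ends can be extended horizontally within $M_V$, in opposite directions. Extend them to $\xi_0$ and $\xi_K$ with unchanged estimates.

**Step 3: Compress.** Replace each piece by $O(D)$ bundles and $O(N)$ explicit posts. Make each explicit segment a move, and insert empty moves wherever levels need to be matched. Reversing the route if necessary, we obtain a track over all levels with $O(RN^4\log\ell)$ items.

It remains to check that *all* moves of these bundles lie in the strip, including those not on $\gamma(X)$. By Lemma 6, the ranks in such a bundle are exactly those on its part of the walk. Fix a boundary $c$. If its piece was retired at stage $t$ of the run for $c$, then (†) gives every corner of the bundle the piece's value of $h_t$. All its corners and hosts therefore lie on the same side of $c$ as the piece. If the piece was never retired, the bundle has no posts and has constant height. In either case the check succeeds, so the track is $(E+2)$-sound in $M_V$. □

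### 6.4 THE ALGORITHM

**Theorem 5.** *Consider a two-action polymatrix game on a tree with spine $V_1,\dots,V_n$. Suppose that $V_1$ and its branches form an even tree rooted at $V_1$, and that the other branches contain $k$ nodes at distance at least two from the spine. Then one exact MSNE can be found in time $2^{O(k)}$ times a polynomial in the input length.*

*In particular, the time is polynomial on every tree whose nodes of degree at least three lie at pairwise even distances, and hence on every once-subdivided tree.*

*Proof.* Apply Lemma 7 from the bottom of the head upward. The soundness parameter is at most twice the number of node players, so it stays $O(N)$. If the earlier tracks have at most $\ell$ items, the new one has $O(RN^4\log\ell)$. A single bound $\ell=O(RN^4\log(RN))$ therefore serves at every depth.

Potentials stay among the $\xi_i$, heights are integers, and estimates are half-integers of polynomial length. Thus $\gamma_{V_1}$ is obtained, in compressed form, in polynomial time.

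Build schedules for $V_2,\dots,V_n$ as in Theorem 4. They define $\chi_2$. If $(v,y)$ lies on $\gamma_{V_1}$ and $y+\beta w=0$, then $(0,v,w)$ is stable at $V_1$. Color each corner $(v,y)$ by

$$\big\langle w\mapsto y+\beta w,\ \chi_2(v,\cdot)\big\rangle.$$

The ends of the walk have opposite colors, because their heights have opposite signs and exceed $|\beta|$ in absolute value. Bisection finds a segment whose ends have different colors.

Apply Lemma 1(a) if this segment is horizontal, and Lemma 1(b) if it is a post. In either case we obtain a 2-bichromatic segment $I_2$ such that $(v,-\beta w)$ lies on the chosen segment for every $(v,w)\in I_2$.

Continue from $I_2$ as in Lemma 3 and Theorem 4. This fixes $v_1$ and all strategies outside the head. The completion stored with the chosen segment fixes the rest. Finally, remove the perturbation as in Section 6.1.

The last assertion is the case $n=1$, $k=0$. □

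## 7 CONCLUSION

TreeNash messages can be exponentially large even on generic caterpillars with one spoke per node. Nevertheless, one exact equilibrium of a two-action game can be found efficiently well beyond caterpillars: on trees close to a caterpillar for arbitrary payoffs, and on all even trees for polymatrix payoffs.

We have not settled the case of arbitrary two-action trees, or even that of spines with many branches of depth two. Section 6 uses additivity of payoffs, and its operation count depends on their bit length. Removing either restriction is a natural next step.

## References

B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel. Fast algorithms for rank-1 bimatrix games. *Operations Research*, 69(2), 2021.

A. Deligkas, J. Fearnley, and R. Savani. Tree polymatrix games are PPAD-hard. In *ICALP*, 2020.

J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 38(1), 1989.

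E. Elkind, L. A. Goldberg, and P. W. Goldberg. Nash equilibria in graphical games on trees revisited. In *ACM Conference on Electronic Commerce*, pages 100–109, 2006.

J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *American Mathematical Monthly*, 96(6), 1989.

O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4), 1975.

M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. In *UAI*, pages 253–260, 2001.

M. Littman, M. Kearns, and S. Singh. An efficient, exact algorithm for solving tree-structured graphical games. In *NIPS*, pages 817–823, 2001.

E. D. Lucca, M. T. Irfan, and L. E. Ortiz. Computing exact Nash equilibria in graphical games: A geometric approach to paths, stars, and caterpillars. In *UAI*, PMLR 337, pages 4027–4066, 2026.

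N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4), 1983.

L. E. Ortiz and M. T. Irfan. Tractable algorithms for approximate Nash equilibria in generalized graphical games with tree structure. In *AAAI*, 2017.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
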